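# A Note on Spatial-Temporal Lattice Models with an Unknown Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood theory for spatial-temporal autoregressions on a lattice treats the neighborhood of a site as given, even when the number $h$ of neighbors diverges. We ask what happens if the neighborhood is estimated as well, knowing only that it is symmetric and convex and the order of its size. With $n$ sites, $m$ time points and $nm/h\to\infty$, maximum likelihood misclassifies a fraction $O_p\{(nm/h)^{-2/3}\}$ of the neighbors and loses no efficiency for the other parameters. Exact recovery has a sharp minimax threshold at $J=(8/3)\log h$, where $J\asymp nm/h^2$ is an explicit information number. Maximum likelihood attains this threshold for a circular neighborhood but needs $J=4\log h$ for a square one. A penalized likelihood attains it for all shapes.

*Keywords:* Autoregressive models; convex lattice polygons; exact recovery; hybrid asymptotics; infill asymptotics; neighborhood selection

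## 1. Introduction

In a simultaneous autoregressive model on a lattice, the error at a site depends on the average error over its neighbors. Building on Lee (2004) and Zheng and Zhu (2012), Zhang and Zheng (2012) studied the maximum likelihood estimate (MLE) in a spatial-temporal model of this type. They allowed the number $h$ of neighbors to diverge, as it does when cells are subdivided and the range of interaction stays fixed. The effective sample size for the spatial coefficient is then $nm/h$. The neighborhood thus governs their theory, yet it is specified in advance. In this paper, we ask whether it can be left to the likelihood, and at what cost.

For neighborhoods of bounded size, Guyon and Yao (1999) gave conditions for consistent selection. Zhu, Huang and Reyes (2010) and Reyes, Zhu and Aukema (2012) selected neighborhood orders by the adaptive Lasso. Weight matrices have also been estimated under sparsity (Lam and Souza, 2020; Merk and Otto, 2022) and by series approximation (Gupta, Qu and Zhang, 2026). For growing neighborhoods, the closest result is due to Verzelen (2010), who considered Gaussian Markov fields on a torus with one free coefficient per neighbor and obtained a squared error of order $h/(nm)$. Row standardized weights have squared norm of order $1/h$, so such a bound is informative only if $nm\gg h^2$. Under infill asymptotics, this requires many more time points than sites.

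We show that, for a convex neighborhood with equal weights, $nm\gg h$ is enough for consistency and for fully efficient estimation of the model parameters. The exponent $2/3$ in our rate is the one known for a convex image observed in independent noise (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995; Brunel, 2013). Our main result is the sharp threshold for exact recovery, together with the failure of maximum likelihood to attain it. Sharp thresholds are known for unstructured supports in Gaussian sequence models (Butucea et al., 2018). We know of none for convex lattice sets, even under independent noise.

Section 2 sets up the model and Section 3 defines the estimates. Section 4 states the theorems, Section 5 evaluates the thresholds in an example, and Section 6 concludes. The proofs are in Appendices A–C.

## 2. Spatial-Temporal Linear Model

Consider the lattice $\mathbb L=\{1,\dots,L\}^2$ with $n=L^2$ sites, and let $\mathbb D_r=\{u\in\mathbb Z^2:|u|\le r\}$. Call a finite set $C\subset\mathbb Z^2$ a *shape* if $C=-C$ and $C=\mathrm{conv}(C)\cap\mathbb Z^2$. For a fixed $a\in(0,1/2)$ and a range $R$, let $\mathcal C$ be the class of all shapes with $\mathbb D_{aR}\subset C\subset\mathbb D_R$. Two special cases are:

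- The *disc* $\mathbb D_{R/2}$, which gives distance-based neighbors.
- The *square* $[-R/2,R/2]^2\cap\mathbb Z^2$, which gives queen-type neighbors.

Distinct sites $i,j\in\mathbb L$ are neighbors if $j-i\in C$. Let $A_C$ be the adjacency matrix, $D_C$ the diagonal matrix of its row sums $d_i(C)$, and $W_C=D_C^{-1}A_C$. The lattice is not wrapped on a torus. The model is
$$Y_t=X_t\beta+\epsilon_t,\qquad \epsilon_t=\theta W_C\epsilon_t+\alpha\epsilon_{t-1}+\nu_t,\qquad t=1,\dots,m,\tag{1}$$
with $\epsilon_0=0$ and independent $\nu_t\sim N(0,\sigma^2I_n)$. Stacking over time gives $Y=X\beta+S^{-1}\nu$, where
$$S=I_{nm}-\theta\mathbf W_C-\alpha F,\qquad \mathbf W_C=I_m\otimes W_C,$$
and $F$ has blocks $I_n$ on the first block subdiagonal and zeros elsewhere.

## 3. Maximum Likelihood Estimation

With $\eta=(\beta',\theta,\alpha,\sigma^2)'$, the log-likelihood is
$$\ell(\eta,C)=-\frac{nm}2\log\sigma^2+\log\det S-\frac{|S(Y-X\beta)|^2}{2\sigma^2}.\tag{2}$$
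Let $\hat\eta(C)$ maximize (2) over $\beta\in\mathbb R^p$, $\sigma^2>0$ and $(\theta,\alpha)$ in the set $\Xi$ specified below. Write $\ell(C)=\ell\{\hat\eta(C),C\}$. The MLE $\hat C$ maximizes $\ell(C)$ over $\mathcal C$, and $\hat\eta=\hat\eta(\hat C)$.

We also define a penalized estimate. Join two members of $\mathcal C$ if they differ by one pair $\{u,-u\}$, and call the result the *flip graph*. It is a one-inclusion graph in the sense of Haussler, Littlestone and Warmuth (1994), and it is connected (Appendix C). Let $\lambda$ be the largest eigenvalue of its adjacency matrix and $w$ a positive eigenvector for $\lambda$. Define $\tilde C$ as a maximizer of
$$\ell(C)+2\log w(C)\quad\text{over }C\in\mathcal C\text{ with }|C\triangle\hat C|\le R^{2/3}.$$
The penalty depends on $\mathcal C$ alone.

## 4. Asymptotic Properties

Let $\eta_0$ and $C_0$ be the true values. Put
$$h=|C_0|-1\asymp R^2,\qquad N=nm/R^2\asymp nm/h,\qquad \rho(C,C')=|C\triangle C'|/R^2 .$$
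We make the following assumptions.

- (A.1) $R\to\infty$, $R\le L/4$, $m\ge2$, and $C_0$ runs through an arbitrary sequence of members of $\mathcal C$.
- (A.2) $\Xi=\{|\theta|+|\alpha|\le\bar\xi\}$ for some $\bar\xi<1$. The value $\eta_0$ is fixed, $(\theta_0,\alpha_0)$ is interior to $\Xi$, and $\theta_0\ne0$.
- (A.3) $X$ is nonrandom and has full column rank $p$, with $p$ fixed.
- (A.4) $N\to\infty$.

Assumption (A.1) covers infill asymptotics ($R\asymp L$) and hybrid asymptotics ($R/L\to0$). Assumption (A.2) makes the process stable in time, which separate bounds on $|\theta|$ and $|\alpha|$ would not do. If $\theta_0=0$, the shape is not identified. Assumption (A.4) is the growth condition that Zhang and Zheng (2012) use for a known neighborhood. It is necessary here, because the Kullback–Leibler divergence between any two shapes is $O(N)$ by Lemma 2.

**Theorem 1.** *Suppose (A.1)–(A.4).*

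*(i) $\rho(\hat C,C_0)=O_p(N^{-2/3})$.*

*(ii) If $nm=O(h^2)$, there is $c>0$ such that eventually every estimate $\check C$, even one that uses $\eta_0$, satisfies*
$$\max_{C\in\mathcal C}P_C\{\rho(\check C,C)\ge cN^{-2/3}\}\ge c.$$

By Theorem 1, the fraction of misclassified neighbors is

- $O_p(m^{-2/3})$ under infill asymptotics, however slowly $m$ grows relative to $n$;
- $O_p\{(h/n)^{2/3}\}$ under hybrid asymptotics with $m$ fixed.

**Theorem 2.** *Suppose (A.1)–(A.4), and let $\mathcal F$ be the Fisher information matrix at $\eta_0$ when $C_0$ is known. Then*
$$\mathcal F^{1/2}\{\hat\eta-\hat\eta(C_0)\}\xrightarrow{P}0,\qquad \mathcal F^{1/2}(\hat\eta-\eta_0)\xrightarrow{D}N(0,I_{p+3}).$$

Estimating the neighborhood therefore costs nothing to first order, whether or not it is selected correctly.

To describe correct selection, write $d_i=d_i(C_0)$ and $v_m=\sum_{s=0}^{m-1}(1-s/m)\alpha_0^{2s}$. The information about a single pair $\pm u$ is
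$$J(u)=m\theta_0^2\sum_{i:\ i,\,i+u\in\mathbb L}\left\{v_m\left(\frac1{d_i^2}+\frac1{d_{i+u}^2}\right)+\frac2{d_id_{i+u}}\right\}.\tag{3}$$
Let $J$ be the minimum of $J(u)$ over lattice points within distance 1 of the boundary of $\mathrm{conv}(C_0)$. Always $J\asymp nm/h^2$, and under hybrid asymptotics
$$J\sim2\theta_0^2(1+v_m)\,nm/h^2.\tag{4}$$

**Theorem 3.** *Suppose (A.1)–(A.4) and $J/\log h\to\gamma\in(0,\infty]$.*

*(i) If $\gamma>8/3$, then $P(\tilde C=C_0)\to1$.*

*(ii) If $C_0$ is the disc and $\gamma<8/3$, then every estimate $\check C$, even one that uses $\eta_0$, satisfies $\min_CP_C(\check C=C)\to0$. The minimum is over $C\in\mathcal C$ with $|C\triangle C_0|\le R^{2/3}$, and all these shapes have the same limit $\gamma$.*

*(iii) If $\gamma>4$, then $P(\hat C=C_0)\to1$. If $C_0$ is the square and $\gamma<4$, then $P(\hat C=C_0)\to0$.*

*(iv) If $C_0$ is the disc, then $P(\hat C=C_0)$ tends to 1 for $\gamma>8/3$ and to 0 for $\gamma<8/3$.*

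Theorem 3 has three consequences.

- Under infill asymptotics, the threshold lies at $m\asymp n\log n$. Edge effects enter its constant through (3).
- Under hybrid asymptotics, it lies at $nm=4h^2\log h/\{3\theta_0^2(1+v_m)\}$.
- For the square and $8/3<\gamma<4$, the MLE is wrong and the penalized estimate is right, both with probability tending to one.

The constants can be understood as follows. A given wrong flip raises the likelihood with probability roughly $e^{-J/8}$. The disc admits about $h^{1/3}$ flips, while the square admits about $h^{1/2}$, since a point can be attached anywhere along a side. The penalty replaces the degree of $C_0$ in the flip graph by the eigenvalue $\lambda$, and Lemma 3 shows that $\lambda=O(h^{1/3})$.

## 5. Numerical Illustration

Take the design of Zhang and Zheng (2012), with an $8\times8$ domain, each cell divided into $r^*\times r^*$ subcells, and neighbors within unit distance. Their values $(\theta,\alpha)=(0.8,0.2)$ lie on the stability boundary, so we use $(0.6,0.2)$. The table evaluates (4) with $v_m$ replaced by its limit. These are leading-order calculations that ignore edge effects; no simulation was run.

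| $r^*$ | $n$ | $h$ | $n/h$ | $m$ at $\gamma=8/3$ | $m$ at $\gamma=4$ |
|---|---|---|---|---|---|
| 4 | 1024 | 48 | 21.3 | 16 | 24 |
| 8 | 4096 | 196 | 20.9 | 90 | 135 |
| 16 | 16384 | 796 | 20.6 | 469 | 703 |

Refining the lattice hardly changes the effective sample size in Theorems 1 and 2, but it makes exact recovery much harder.

## 6. Conclusions and Discussion

An unknown convex neighborhood can be estimated under the growth condition used for a known one, with no loss of efficiency for the model parameters. Identifying it exactly requires an effective sample size of order $h\log h$. For that purpose, maximum likelihood can require one and a half times as much information as the penalized estimate.

We have treated one order of neighbors, one temporal lag, Gaussian errors and two spatial dimensions. We do not give efficient algorithms for $\hat C$ or $w$. An explicit penalty attaining the constant $8/3$ would be useful. Theorem 2 relies on $N^{-2/3}=o(N^{-1/2})$. In three dimensions the corresponding rate for convex sets is $N^{-1/2}$, and we do not know whether the theorem remains true.

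## Appendix A: Proof of Theorem 1

Throughout, $c$ and $K$ are positive constants that do not depend on $L,m,R$ or the shapes, and $R$ is large. A subscript 0 refers to the true values, and $\rho(C)=\rho(C,C_0)$. We write $\|B\|$ for the larger of the maximum absolute row sum and column sum. This norm is submultiplicative and dominates the spectral norm.

### Preliminaries

At every site a full quadrant of $\mathbb D_{aR}$ fits in $\mathbb L$, so $d_i(C)\asymp R^2$. A row or column of $\mathbb Z^2$ meets $C$ in an interval, so the neighbor sets of two adjacent sites differ in at most $KR$ elements.

Let $\rho=\rho(C,C')$. Then $|d_i(C)-d_i(C')|\le R^2\rho$, and
$$W_C-W_{C'}=D_{C'}^{-1}(A_C-A_{C'})+(D_C^{-1}-D_{C'}^{-1})A_C.\tag{5}$$
In each row and column, the first term has at most $R^2\rho$ nonzero entries, of size $O(R^{-2})$. The second has $O(R^2)$ nonzero entries, of size $O(\rho R^{-2})$. Hence
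$$\|\mathbf W_C-\mathbf W_{C'}\|\le K\rho,\qquad\|\mathbf W_C-\mathbf W_{C'}\|_F^2\le KN\rho,\qquad\|\mathbf W_C\|_F^2\asymp N.\tag{6}$$
The matrix $W_C^j$ is stochastic and its transpose is $D_CW_C^jD_C^{-1}$, so $\|W_C^j\|\le K$ for all $j$. Since $F$ commutes with $\mathbf W_C$, the Neumann series gives $\|S^{-1}\|\le K$ on $\Xi\times\mathcal C$.

By Blaschke's selection theorem, $\mathrm{conv}(C)/R$ and $\mathrm{conv}(C_0)/R$ converge along subsequences to convex bodies $Q$ and $Q_0$. Then $\rho(C)$ tends to the area of $Q\triangle Q_0$. This yields the following fact.

**(G)** If $\rho(C)\to0$, the two hulls are at Hausdorff distance $o(R)$, and $C\triangle C_0$ lies within $o(R)$ of the boundary of $\mathrm{conv}(C_0)$.

By invariance, take $\beta_0=0$, $\sigma_0=1$ and $X'X=I_p$. Uniformly on $\Xi\times\mathcal C$,
$$\min_\beta|S(Y-X\beta)|^2\asymp\min_\beta|S_0(Y-X\beta)|^2,$$
and the right side is $\chi^2_{nm-p}$. We may therefore restrict $\tau=1/\sigma$ to a fixed compact subinterval of $(0,\infty)$ with 1 in its interior. Set
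$$x=\big(\sqrt{nm}\,(\tau-1),\ \sqrt{nm}\,(\tau\alpha-\alpha_0),\ \sqrt N(\tau\theta-\theta_0)\big)'.$$
Then $\bar S=\tau S=S_C+\sum_jx_jU_j(C)$, where $S_C=I-\theta_0\mathbf W_C-\alpha_0F$ and
$$U_1=I/\sqrt{nm},\qquad U_2=-F/\sqrt{nm},\qquad U_3=-\mathbf W_C/\sqrt N.$$
The $U_j$ have disjoint supports, $\|U_j\|_F\asymp1$ and $\|U_j\|\le KN^{-1/2}$.

Put $T=\bar SS_0^{-1}=I+H$, $\Omega=\bar S'\bar S-S_0'S_0$ and $q(B)=Y'BY-E(Y'BY)$. At $\beta=0$, the log-likelihood ratio to the truth is
$$\Lambda(x,C)=\log\det T-\tfrac12\nu'(T'T-I)\nu=Z(x,C)-\mathcal K(x,C).\tag{7}$$
Here $Z=-q(\Omega)/2$, and $\mathcal K=\frac12\sum_j(s_j^2-1-\log s_j^2)$ is the Kullback–Leibler divergence, where the $s_j$ are the singular values of $T$. These lie in $[c,K]$, so $\mathcal K\asymp\|T'T-I\|_F^2\asymp\|\Omega\|_F^2$.

**Lemma 1.** *Suppose $\|B(C)-B(C')\|_F\le s\rho(C,C')^{1/2}$ and $\|B(C)-B(C')\|\le s\rho(C,C')$ on $\mathcal C$. Then*
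$$E\max_{\rho(C)\le r}|q\{B(C)\}-q\{B(C_0)\}|\le Ksr^{1/4}.$$

*Proof.* For convex lattice polygons $P\subset P'$,
$$|(P'\setminus P)\cap\mathbb Z^2|\le2\,\mathrm{area}(P'\setminus P).\tag{8}$$
To see this, delete a vertex of $P'$ outside $P$ and take the hull of the remaining lattice points. This removes one lattice point and an area of at least $1/2$. Repeat until $P$ is reached.

Let the hulls of $C$ and $C'$ be at Hausdorff distance $d$. The area of $\mathrm{conv}(C\cup C')$ exceeds that of either hull by at most $KRd$, so (8) gives $\rho(C,C')\le Kd/R$. The convex subsets of the unit disc can be covered by $\exp(Kr^{-1/2})$ Hausdorff balls of radius $r$ (Bronshtein, 1976). Thus every subset of $\mathcal C$ has an $r$-net for $\rho$ of size at most $\exp(Kr^{-1/2})$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$P\{|q(B)|>K(\|B\|_F\,y^{1/2}+\|B\|\,y)\}\le2e^{-y}.$$
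We may assume $r\le K$. Chain from $C_0$ through nets of radii $r_j=2^{-j}r$. The largest increment at level $j$ has mean at most $Ks(r_j^{1/4}+r_j^{1/2})$. Summing over $j$ proves the lemma. ∎

**Lemma 2.** *Uniformly, $\mathcal K(x,C)\ge c\{|x|^2+N\rho(C)\}$ and $\mathcal K(0,C)\le KN\rho(C)$.*

*Proof.* The upper bound follows from (6). For the lower bound, we first show that $\|\Omega\|_F^2\ge cN\rho(C)$. Suppose instead that $\|\Omega\|_F^2=o\{N\rho(C)\}$ along a sequence with $C\ne C_0$.

For $u\neq0$, let $e(u)$ be $R^2$ times the $(i,i+u)$ entry of a diagonal time block of $\Omega$. This is the same for all blocks:
$$e(u)=f_0(u)1_{C_0}(u)-f_1(u)1_C(u)+f_2(u),$$
where
$$f_0=\theta_0R^2(d_i^{-1}+d_{i+u}^{-1}),\qquad f_1=\tau^2\theta R^2\{d_i(C)^{-1}+d_{i+u}(C)^{-1}\},$$
$$f_2=R^2(\tau^2\theta^2W_C'W_C-\theta_0^2W_0'W_0)_{i,i+u}.$$
These functions are bounded, and $|f_0|\ge c$. By the remark on neighbor sets, each changes by at most $K/R$ between adjacent values of $u$.

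At least $n/16$ sites satisfy $i+\mathbb D_{3R/2}\subset\mathbb L$. By averaging, one of them satisfies
$$\sum_{0<|u|\le3R/2}e(u)^2=o(|C\triangle C_0|).\tag{9}$$
Rescale $u$ by $R$. Pass to a subsequence on which the hulls converge to $Q,Q_0$ and the three functions converge uniformly to continuous limits. By (9), the limits satisfy $f_01_{Q_0}-f_11_Q+f_2=0$ almost everywhere on the disc of radius $3/2$.

The first term jumps at every point of $\partial Q_0$. Hence $\partial Q_0\subset\partial Q$, which forces $Q=Q_0$. Approaching $\partial Q_0$ from either side gives $f_2=0$ and $f_1=f_0$ there. By (G), $|e(u)|\ge c-o(1)$ on all of $C\triangle C_0$, contradicting (9).

Next, when $C=C_0$, the matrix $T$ is block triangular with diagonal blocks $\tau(I-\theta W_0)(I-\theta_0W_0)^{-1}$. Its eigenvalues are positive, because those of $W_0$ lie in $[-1,1]$. Therefore
$$\mathcal K(x,C_0)=\tfrac12\|H\|_F^2+\mathrm{tr}H-\log\det(I+H)\ge\tfrac12\|H\|_F^2\ge c|x|^2.$$
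For general $C$, (6) and the first step now give
$$c|x|\le\|\Omega(x,C_0)\|_F\le\|\Omega(x,C)\|_F+K\{N\rho(C)\}^{1/2}\le K\|\Omega(x,C)\|_F.\qquad∎$$

### The upper bound

Apply Lemma 1 to $S_C'S_C$, $U_j'S_C$ and $U_j'U_l$, with $s=KN^{1/2}$, $K$ and $KN^{-1/2}$, respectively. With $\zeta_j(C)=-q(U_j'S_C)$ and $\zeta=\zeta(C_0)=O_p(1)$, we obtain, uniformly,
$$Z(x,C)=Z(0,C)+x'\zeta(C)+O_p(N^{-1/2})|x|^2,\tag{10}$$
$$E\max_{\rho(C)\le r}|Z(0,C)|\le KN^{1/2}r^{1/4},\qquad E\max_{\rho(C)\le r}|\zeta(C)-\zeta|\le Kr^{1/4}.\tag{11}$$
Summing the first bound over the shells $r=2^jN^{-2/3}$ gives
$$E\max_C\frac{|Z(0,C)|}{\max\{N\rho(C),N^{1/3}\}^{1/2}}\le K\sum_{j\ge0}(2^jN^{-2/3})^{-1/4}\le KN^{1/6}.$$

Let $b=X'\bar S'\bar SY$ and $V=X'\bar S'\bar SX$. The eigenvalues of $V$ lie in $[c,K]$. The maximizing $\beta$ is $V^{-1}b$, and it adds $\Pi(x,C)=b'V^{-1}b/2$ to (7).

The vector $b$ is a polynomial in $(\tau,\theta,\alpha)$. Its coefficients are centered Gaussian vectors with bounded variances, and their increments have standard deviation at most $K\rho(C,C')$. The chaining in Lemma 1 applies to them as well. Hence $\Pi=O_p(1)$ uniformly. Also, $\Pi$ and $V^{-1}b$ are within $o_p(1)$ of their values at $(0,C_0)$, uniformly on sets where $|x|N^{-1/2}+\rho(C)\to0$.

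Combining these bounds with Lemma 2, we have, uniformly in $(x,C)$,
$$\Lambda(x,C)+\Pi(x,C)\le-c\{|x|^2+N\rho(C)\}+O_p(N^{1/3}).\tag{12}$$
The left side is nonnegative at the MLE, which proves (i).

### The lower bound

Let $g=\lceil R/\sqrt N\rceil$ and $\delta=R/(2g)$. Since $N=O(R^2)$, we have $g^2\asymp R^2/N$ and $\delta\asymp\sqrt N$. The polygon $P=\mathrm{conv}(\mathbb D_\delta)$ has $\asymp\delta^{2/3}$ vertices (Balog and Bárány, 1991). Call the triangle spanned by a vertex and its two adjacent vertices an *ear*.

The perimeter of $P$ is at most $2\pi\delta$, and its exterior angles sum to $2\pi$. So at least half of the vertices have adjacent edges of length at most $K\delta^{1/3}$ and exterior angle at most $K\delta^{-2/3}$. Their ears have area at most $K$. Among them choose $M\asymp N^{1/3}$ antipodal pairs, with no two chosen vertices adjacent.

From the dilated polygon $gP$, cut off any collection of these pairs of ears, keeping their bases. The remaining lattice points form a member of $\mathcal C$. Each ear removes at least $g(g+1)/2$ points, and at most $Kg^2$ by (8).

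We obtain a hypercube of $2^M$ shapes in which each coordinate contributes $\asymp1/N$ to $\rho$. Adjacent shapes have bounded divergence by Lemma 2. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a maximal expected loss of at least $cM/N$. Projecting an estimate onto the hypercube at most doubles its loss, and the projected loss is at most $KM/N$. The bound in probability follows. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal C^*=\{C\in\mathcal C:\rho(C)\le N^{-3/5}\}$. By Theorem 1, $P(\hat C\in\mathcal C^*)\to1$. On $\mathcal C^*$, Lemma 2 and (11) give $\Lambda(0,C)\ge-O_p(N^{2/5})$ uniformly. By (12), with probability tending to one, the maximizer $\hat x(C)$ satisfies $|\hat x(C)|\le N^{1/4}$ for all $C\in\mathcal C^*$. We work in this range and write $\rho=\rho(C)$.

Put $\langle A,B\rangle=\mathrm{tr}(A'B+AB)$. Expanding the determinant gives
$$\mathcal K=\tfrac12\langle H,H\rangle+O(\|H\|\,\|H\|_F^2).\tag{13}$$
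Here $H=H^{(1)}+H^{(2)}$, with
$$H^{(1)}=\sum_jx_jU_j(C)S_0^{-1},\qquad H^{(2)}=-\theta_0\Delta S_0^{-1},\qquad \Delta=\mathbf W_C-\mathbf W_0.$$
The remainder in (13) is at most $K(|x|N^{-1/2}+\rho)(|x|^2+N\rho)=o(1+|x|^2)$.

The cross term needs a better bound than Cauchy–Schwarz provides. Call a matrix *regular* if it equals $B_1\otimes I_n+B_2$, where $\|B_1\|,\|B_2\|\le K$ and the entries of $B_2$ are $O(R^{-2})$. Sums, products and transposes of regular matrices are regular. The matrices $I$, $F$ and $\mathbf W_C$ are regular, and so is
$$S_0^{-1}=G\otimes I_n+\theta_0(G\otimes I_n)\mathbf W_0S_0^{-1},\qquad G=[\alpha_0^{t-s}1\{t\ge s\}]_{t,s=1}^m.\tag{14}$$
Since $W_C-W_0$ has zero diagonal, every regular $B$ satisfies
$$|\mathrm{tr}(B\Delta)|=|\mathrm{tr}(B_2\Delta)|\le KR^{-2}nm\|\Delta\|\le KN\rho.$$
Consequently $|\langle H^{(1)},H^{(2)}\rangle|\le K|x|N^{1/2}\rho=o(|x|)$.

By (6), $\langle H^{(1)},H^{(1)}\rangle=x'\mathcal Ix+o(|x|^2)$, where
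$$\mathcal I_{jl}=\langle U_j(C_0)S_0^{-1},U_l(C_0)S_0^{-1}\rangle=\mathrm{cov}(\zeta_j,\zeta_l).$$
This is the Fisher information for $x$. It is bounded, and its eigenvalues are bounded away from zero by Lemma 2. Together with (10) and (11), we obtain the uniform expansion
$$\Lambda(x,C)+\Pi(x,C)=\Lambda(0,C)+\Pi(0,C_0)+x'\zeta-\tfrac12x'\mathcal Ix+o_p(1)(1+|x|^2).$$
Thus $\hat x(C)=\mathcal I^{-1}\zeta+o_p(1)$ and $\hat\beta(C)=(X'S_0'S_0X)^{-1}X'S_0'\nu+o_p(1)$, uniformly on $\mathcal C^*$. Moreover,
$$\max_{C\in\mathcal C^*}|\ell(C)-\ell(C_0)-\Lambda(0,C)|=o_p(1).\tag{15}$$

The leading terms of $\hat x(C)$ and $\hat\beta(C)$ do not depend on $C$, and they are uncorrelated. Any bounded linear combination of them is a centered linear-quadratic form in $\nu$ with bounded variance, whose quadratic part has spectral norm $O(N^{-1/2})$. Its cumulants of order three and higher therefore tend to zero.

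This proves both assertions in the coordinates $(\beta,x)$. For bounded $x$, the map from $(\theta,\alpha,\sigma^2)$ to $x$ differs from its linearization by $o(1)$, so they also hold for $\eta$. ∎

## Appendix C: Proof of Theorem 3

### The flip graph

If $C'\subsetneq C$ belong to $\mathcal C$, some vertex $u$ of $\mathrm{conv}(C)$ is outside $C'$, and $C\setminus\{\pm u\}\in\mathcal C$. The class is also closed under intersection. Hence the flip graph is connected, with graph distance $k(C,C')=|C\triangle C'|/2$.

**Lemma 3.** *(a) Every shape has degree at most $KR$ in the flip graph. (b) Every shape within graph distance $R^{2/3}$ of the disc has degree at most $KR^{2/3}$. (c) $\lambda\le KR^{2/3}$.*

*Proof.* An oriented lattice segment $e$ is $g_e$ times a primitive vector, whose length we denote by $l_e$. Consider any family of segments with distinct directions and total length $\sum g_el_e\le KR$. The $j$th shortest primitive vector has length at least $c\sqrt j$. So, as in Jarník (1926), the family has at most $KR^{2/3}$ members. It follows that $\sum l_e^{-1}\le KR^{1/3}$ and
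$$\sum l_e^{-3/2}\le KR^{1/6},\qquad\sum g_e^{1/2}\le\Big(\sum g_el_e\Big)^{1/2}\Big(\sum l_e^{-1}\Big)^{1/2}\le KR^{2/3}.\tag{16}$$
This applies in particular to the edges of $P=\mathrm{conv}(C)$.

(a) For each flip $C^+=C\cup\{\pm u\}$, fix a representative $u$ and assign to the flip an edge $e$ of $P$ such that $u$ lies strictly beyond the line of $e$. The triangle spanned by $e$ and $u$ has no lattice points except $u$ and those on $e$. By Pick's formula its area is $g_e/2$, so $u$ lies on the next parallel lattice line.

In suitable unimodular affine coordinates, $e=[0,g_e]\times\{0\}$ and $u=(y,1)$, and $P$ contains a point $(z,-1)$ with $z$ real. The hull of $C^+$ contains $e$ and the midpoint $((y+z)/2,0)$, but neither $(-1,0)$ nor $(g_e+1,0)$. Thus $-2<y+z<2g_e+2$, and at most $6g_e$ additions are assigned to $e$.

Only vertices can be deleted from $C$. Its degree is therefore at most $7\sum g_e\le KR$.

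(b) Let $C_0$ be the disc. Translate an edge $e$ of $P$ by $1/l_e$ along its outer normal. The resulting segment $e'$ lies on the next lattice line. The relative interiors of all the segments $e$ and $e'$ are disjoint.

Parametrize the two lines by the signed distance $s$ from the foot of the perpendicular through the origin. Let $s_0\ge s_1$ be the half-lengths of the chords that the circle of radius $R/2$ cuts from them, taken as zero if there is no chord. Then
$$s_0-s_1\le(s_0^2-s_1^2)^{1/2}\le(R/l_e)^{1/2}.$$
Lattice points of $e$ with $|s|>s_0$ belong to $C\setminus C_0$. Lattice points of $e'$ with $|s|<s_1$ belong to $C_0\setminus C$.

These ranges consist of at most three intervals, and they cover all but $2(R/l_e)^{1/2}$ of the length of $e$. On both lines the lattice points are $l_e$ apart. Hence
$$g_e\le k_e+3+2R^{1/2}l_e^{-3/2},$$
where $k_e$ counts the points of $C\triangle C_0$ in the relative interiors of $e$ and $e'$. By (16), $\sum g_e\le|C\triangle C_0|+KR^{2/3}$, which proves (b).

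(c) Give each flip $C\subset C^+$ the weight $g=g_e$ of its assigned edge. For fixed $C$, part (a) and (16) give
$$\sum_{C^+}g^{-1/2}\le6\sum_eg_e^{1/2}\le KR^{2/3}.$$

Now fix $C^+$, and let $e(u)$ be the edge assigned to the flip that deletes $\pm u$. This edge is visible from $u$. It therefore lies in the ear of $\mathrm{conv}(C^+)$ at $u$, because the base of that ear belongs to the smaller polygon. So the total length of the $e(u)$ is at most twice the perimeter of $\mathrm{conv}(C^+)$.

The inner product with the outer normal of $e(u)$ is maximized over $C^+$ only at $u$. The $e(u)$ thus have distinct directions, and (16) gives $\sum_Cg^{1/2}\le KR^{2/3}$. For any real function $f$ on $\mathcal C$,
$$2\sum_{\rm flips}f(C)f(C^+)\le\sum_{\rm flips}\{g^{-1/2}f(C)^2+g^{1/2}f(C^+)^2\}\le KR^{2/3}\sum_Cf(C)^2.\qquad∎$$

Because $J(u)$ varies along the boundary under infill asymptotics, we need a local form of the Balog–Bárány lower bound.

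**Lemma 4.** *For each $\kappa\in(0,1)$ there is $c_\kappa>0$ such that, for large $\delta$, at least $c_\kappa\delta^{2/3}$ vertices of $\mathrm{conv}(\mathbb D_\delta)$ lie within $\kappa\delta$ of any given point $z$ with $|z|=\delta$.*

*Proof.* For a unit vector $\omega$, define the area-preserving map $\Phi_\omega u=(\delta^{-1/3}u\cdot\omega^\perp,\ \delta^{1/3}u\cdot\omega)$. Call $\omega$ bad if $|\Phi_\omega u|\le\mu$ for some nonzero $u\in\mathbb Z^2$. The bad directions have angular measure at most
$$\sum_{0<|u|\le\mu\delta^{1/3}}K\mu\delta^{-1/3}/|u|\le K\mu^2.$$
Choose $\mu$ so that this is at most $\kappa/2$.

For any other $\omega$, the shortest nonzero vector of $\Phi_\omega\mathbb Z^2$ has length in $(\mu,2)$. That lattice then lies on parallel lines less than $1/\mu$ apart, with spacing less than 2 along each line. It therefore meets every disc of radius $r=1+1/\mu$. So some $u\in\mathbb Z^2$ satisfies
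$$|u\cdot\omega^\perp|\le r\delta^{1/3},\qquad r^2\delta^{-1/3}\le\delta-u\cdot\omega\le(r^2+2r)\delta^{-1/3}.$$
For large $\delta$, this point lies in $\mathbb D_\delta$. A vertex $u_\omega$ maximizing $u\cdot\omega$ over $\mathbb D_\delta$ consequently satisfies
$$|u_\omega-\delta\omega|^2\le2\delta(\delta-u_\omega\cdot\omega)\le2(r^2+2r)\delta^{2/3}.$$
One vertex can thus serve a set of good directions of measure at most $Kr\delta^{-2/3}$. The good directions within angle $\kappa/2$ of $z$ have measure at least $\kappa/2$, and the lemma follows. ∎

### Likelihood ratios of nearby shapes

By (3) and the bound $|d_i-d_j|\le KR$ for adjacent sites,
$$J(u')/J(u)=1+O(|u-u'|/R),\qquad |u|,|u'|\le R+1.\tag{17}$$

**Lemma 5.** *(a) Uniformly on $\mathcal C^*$,*
$$Ee^{\Lambda(0,C)/2}\le\exp[-\{1-o(1)\}\,k(C,C_0)J/8].$$
*(b) Let $C_j=C_0\triangle\{\pm u_j\}$, $j=1,\dots,M$, be distinct members of $\mathcal C$. Suppose that $M\to\infty$ and $J(u_j)\le(8-\kappa)\log M$ for all $j$, with $\kappa>0$ fixed. Then, for some $c>0$,*
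$$P\{\max_j\Lambda(0,C_j)\ge c(J\log M)^{1/2}\}\to1.$$

*Proof.* Let $A_u$ be the adjacency matrix for the offsets $\pm u$, and put $H_u=-\theta_0G\otimes D_0^{-1}A_u$. For different pairs, these matrices are orthogonal for $\langle\cdot,\cdot\rangle$. Since $\mathrm{tr}(G'G)=mv_m$ and $\mathrm{tr}(G^2)=m$, we have $\langle H_u,H_u\rangle=J(u)$.

At $x=0$, (5) and (14) give
$$H=\sum_{\{\pm u\}\subset C\triangle C_0}\pm H_u+\tilde H,\qquad\|\tilde H\|_F^2\le KN\rho(C)^2.\tag{18}$$
Indeed, $\tilde H$ has entries $O\{\rho(C)R^{-2}\}$ and absolute row sums $O\{\rho(C)\}$. Also $N\rho(C)\asymp k(C,C_0)J$. By (G) and (17), whenever $\rho(C)\to0$,
$$\langle H,H\rangle\sim\sum_{\{\pm u\}\subset C\triangle C_0}J(u)\ge\{1-o(1)\}\,k(C,C_0)J,$$
and $\langle H,H\rangle\asymp\|H\|_F^2$.

(a) We have $\|H\|\to0$ and $\sum(s_j^2-1)^2=\|H+H'+H'H\|_F^2\sim2\langle H,H\rangle$. By (7),
$$Ee^{\Lambda(0,C)/2}=\prod_j\Big(\frac{2s_j}{1+s_j^2}\Big)^{1/2}=\exp\Big[-\frac{1+o(1)}{16}\sum_j(s_j^2-1)^2\Big],$$
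which proves (a).

(b) By (7), (13) and (18),
$$\Lambda(0,C_j)=J(u_j)^{1/2}z_j-\tfrac12J(u_j)\{1+o(1)\},\qquad z_j=\nu'B_j\nu-\mathrm{tr}B_j,$$
where $B_j=-(H+H'+H'H)/\{2J(u_j)^{1/2}\}$, with $H$ evaluated at $C_j$. Uniformly, $2\,\mathrm{tr}(B_jB_l)=1\{j=l\}+o(1)$ and $\|B_j\|\le K(nm)^{-1/2}$. It suffices to show that $\max_jz_j=\{1+o_p(1)\}(2\log M)^{1/2}$. We use the interpolation argument of Chatterjee (2005) and Nourdin, Peccati and Viens (2014).

Put $\Gamma_{jl}=2\nu'B_jB_l\nu$. Since $M\le n$, the Hanson–Wright inequality gives
$$\varepsilon:=E\max_{j,l}|\Gamma_{jl}-1\{j=l\}|\le o(1)+K(nm)^{-1/2}\log M\to0.$$
Gaussian integration by parts gives $E\{z_j\phi(z)\}=\sum_lE\{\Gamma_{jl}\,\partial_l\phi(z)\}$.

Let $y$ be an independent standard normal vector, and let $f(z)=s^{-1}\log\sum_je^{sz_j}$. Then $\sum_{j,l}|\partial_{jl}f|\le2s$. The derivative in $t$ of $Ef(\sqrt t\,z+\sqrt{1-t}\,y)$ equals $\frac12\sum_{j,l}E[\partial_{jl}f\,(\Gamma_{jl}-1\{j=l\})]$, which is at most $s\varepsilon$ in absolute value. Since $0\le f-\max\le s^{-1}\log M$, optimizing over $s$ yields
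$$|E\max z_j-E\max y_j|\le2(\varepsilon\log M)^{1/2}.$$
Finally, $E\max y_j\sim(2\log M)^{1/2}$, and the Gaussian Poincaré inequality gives $\mathrm{var}(\max z_j)\le2E\max_j\Gamma_{jj}=O(1)$. ∎

### Recovery above the thresholds

Now $J\to\infty$ and $N\asymp R^2J$. By Theorem 1, $|\hat C\triangle C_0|=o_p(R^{2/3})$. So with probability tending to one, $C_0$ is a candidate in the definition of $\tilde C$, and $k(\tilde C,C_0)\le R^{2/3}$.

Applying the $k$th power of the adjacency matrix to $w$ shows that
$$\sum_{C:\,k(C,C_0)=k}w(C)\le\lambda^kw(C_0).\tag{19}$$
In particular, on the event just described,
$$\ell(\tilde C)-\ell(C_0)\ge-2R^{2/3}\log\lambda\ge-KN^{1/3}\log N.$$
By (12), $P(\tilde C\in\mathcal C^*)\to1$. Using (15), Markov's inequality, Lemma 5(a) and (19),
$$\begin{aligned}P(\tilde C\ne C_0)&\le o(1)+\sum_{C\in\mathcal C^*\setminus\{C_0\}}P\Big\{\Lambda(0,C)+2\log\frac{w(C)}{w(C_0)}\ge-1\Big\}\\&\le o(1)+e^{1/2}\sum_{k\ge1}\big[\lambda e^{-\{1-o(1)\}J/8}\big]^k.\end{aligned}$$
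Since $\lambda\le Kh^{1/3}$, this tends to zero when $\gamma>8/3$, proving (i).

For $\hat C$, use the same union bound without the penalty, over $k\le R^{2/3}$. By Lemma 3, the number of shapes at distance $k$ from $C_0$ is at most $(Kh^{1/2})^k$ in general, and at most $(Kh^{1/3})^k$ for the disc. This proves the positive statements in (iii) and (iv).

### Failure below the thresholds

Let $u^*$ attain the minimum defining $J$, and fix a small $\kappa>0$. By (17), points within $\kappa R$ of $u^*$ have $J(u)\le(1+K\kappa)J$.

For the disc, Lemma 4 supplies $M\asymp h^{1/3}$ vertices $u_j$ in this region, and we may take $M\le R^{2/3}/2$. Each pair $\pm u_j$ can be deleted. If $\gamma<8/3$ and $\kappa$ is small, Lemma 5(b) applies.

For the square, put $r=\lfloor R/2\rfloor$. Each pair $\pm(y,r+1)$ or $\pm(r+1,y)$ with integer $|y|\le r$ can be added. Of these pairs, $M\asymp h^{1/2}$ have a member within $\kappa R$ of $u^*$. If $\gamma<4$ and $\kappa$ is small, Lemma 5(b) again applies.

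In both cases $N\asymp R^2\log R$, so the flipped shapes belong to $\mathcal C^*$. By (15) and Lemma 5(b), $\max_j\ell(C_j)-\ell(C_0)\to\infty$ in probability. This completes (iii) and (iv).

For (ii), let $\mathcal H$ consist of the $2^M$ sets obtained from the disc by deleting any collection of the pairs $\pm u_j$. Since the deleted points are vertices, $\mathcal H\subset\mathcal C$. For any shape with $|C\triangle C_0|\le R^{2/3}$, we have $d_i(C)/d_i(C_0)\to1$ uniformly in $i$. By (3), (G) and (17), such a shape has the same $J(u)$, $J$ and $\log h$ as the disc, to first order.

Lemma 5(b) therefore holds with any sequence of members of $\mathcal H$ as the truth. So, uniformly over $\mathcal H$ and with probability tending to one, some adjacent member of $\mathcal H$ has strictly larger likelihood at $\eta_0$ than the true one.

Under the uniform prior on $\mathcal H$ with $\eta_0$ known, the rule maximizing the probability of exact recovery is maximum likelihood over $\mathcal H$. We have just shown that its success probability tends to zero. Hence the average of $P_C(\check C=C)$ over $\mathcal H$ tends to zero for every estimate $\check C$, which proves (ii). ∎
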